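# A Dominant Strategy MAB Mechanism for Crowdsourcing with Logarithmic Regret and Deterministic, Immediate Payments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a requester who assigns $T$ tasks to $K$ workers with private costs and unknown qualities. For this multi-armed bandit (MAB) problem, the CrowdUCB mechanism of Jain et al. combines deterministic and immediate payments, block allocations, and logarithmic regret. Its truthfulness requires that workers never give up a present task for a future gain. We remove this assumption and answer the question, left open there, of obtaining dominant strategies with low regret. Our deterministic mechanism, WindowCB, (i) is exactly truthful and individually rational on every task and for every success realization, (ii) has $O(\ln T)$ regret, (iii) uses $O(K\ln T)$ blocks, and (iv) pays after each block. It gives each idle worker a standby fee of at most $\eta$ per task, where $\eta>0$ is any prescribed constant. When the requester may choose the order of the tasks, a second mechanism attains the optimal Lai–Robbins constant with fees of at most one task's reward. We also prove that the fees are necessary. With bounded prices and fees of at most $\eta$, the minimax regret is $\widetilde\Theta(\sqrt{KT}+\min\{K/\eta^2,K^{1/3}T^{2/3}\})$.

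**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems; I.2.6 [Learning]

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Bandit mechanisms, Dominant strategies, Procurement, Crowdsourcing

## 1. INTRODUCTION

A requester on a crowdsourcing platform wants workers who are both accurate and cheap. Accuracy can be learned only by assigning tasks, and costs can be learned only by asking for bids. The two problems interact, since a bid changes who is tested and therefore changes later allocations and prices.

Three kinds of mechanisms address this interaction. Deterministic mechanisms that explore first and then commit are truthful in dominant strategies, but have regret of order $T^{2/3}$ [5, 7, 8]. Randomized mechanisms reach logarithmic regret, but are truthful only in expectation and have highly variable payments [4]. CrowdUCB [12] is deterministic and has logarithmic regret, but its guarantees restrict what workers know and how far they look ahead.

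We give a deterministic mechanism with logarithmic regret that is exactly truthful even for a worker who knows all qualities, the horizon, and every future outcome. It rests on two ideas.

### Scores That Bids Cannot Improve

We define ideal scores from the entire table of successes and failures, without reference to the bids. The requester never sees this table, and replaces missing observations by their worst case. We arrange that no bidding strategy can push a computed score above its ideal value, while under truthful bidding the winner's score is exactly ideal. Each block is then an auction with fixed scores, to which Groves payments [10] apply.

### Small Standby Fees

Usually a Groves payment is offset by the welfare that the other workers would achieve alone, so that losers receive nothing. Here that offset depends on outcomes that are never observed. We replace it by a lower bound obtained from a short opening phase. Idle workers then receive the error in this bound, which is always between $0$ and $\eta$. These fees can total $(K-1)\eta T$, and we show that logarithmic regret is impossible with sublinear fees and bounded prices.

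### Contributions

- We design WindowCB (Section 4). It is individually rational, allows bids to be revised at every block, and is ex-post incentive compatible with no behavioral assumption. If bids are collected once, truthful bidding is a dominant strategy (Theorems 1 and 2).
- Its regret is $O(\ln T)$ on every instance and $O(\sqrt{KT\ln T}+K\ln T/\eta^2)$ in the worst case (Theorem 3). A variant pays only the worker who has just completed a block, as in [12] (Corollary 1).
- When tasks may be handed out in any order, the mechanism PileUCB is exactly truthful and, for $\eta=1$, matches the best regret constant achievable with *known* costs (Theorem 4).
- We determine the tradeoff between fees and regret up to logarithmic factors (Theorem 5). On a two-worker instance, the optimal coefficient of $\ln T$ lies between $\eta^{-2}-1$ and $\eta^{-2}$ (Theorem 6).

## 2. RELATED WORK

Babaioff, Sharma and Slivkins [5] and Devanur and Kakade [8] prove $\Omega(T^{2/3})$ lower bounds, for welfare and revenue respectively, for deterministic truthful pay-per-click auctions. Our results are consistent with these bounds, because our workers incur costs per task and idle workers can be paid. Babaioff, Kleinberg and Slivkins [4] obtain logarithmic regret by resampling bids. Wilkens and Sivan [18] show that the resulting variance is inherent in such reductions. Hu and Simchi-Levi [11] recently extended the randomized approach to adversarial rewards.

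Among deterministic mechanisms, three are closest to ours. CrowdUCB [12] follows the allocation of UCB1 [2]. Its analysis assumes that a worker will not trade present utility for future utility, and gives only approximate truthfulness when workers know their qualities. Padmanabhan et al. [16] obtain dominant strategies and logarithmic $\Delta$-regret, a measure that ignores all gaps below a tolerance $\Delta$. Our regret counts every gap. Chen, Feng and Zhao [7] study contextual procurement. They obtain either exact truthfulness with $\widetilde O(T^{2/3})$ regret, or $\widetilde O(\sqrt T)$ regret with a gain from lying of $\widetilde O(T^{3/4})$ under a margin condition. In our non-contextual setting, $\eta=T^{-1/4}$ gives $\widetilde O(\sqrt T)$ regret, no gain from lying, and total fees of at most $T^{3/4}$ per worker.

We borrow several tools. Reserving rounds for each arm and restricting how estimates may move come from the NewCB rule of [4]. Paying each agent the welfare of the whole system is the idea of Groves [10], used dynamically by Athey and Segal [1]. Payment data from a bid-independent opening phase are used in [7]. Section 6 combines the KL-UCB index [9] with the running minimum from Weber's proof of the Gittins index theorem [17]. Our lower bounds build on the observation that truthful payments must encode an estimate of a loser's quality, forms of which appear in [7, 8, 13].

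## 3. THE MODEL

There are $K\ge2$ workers and $T\ge3$ tasks. We measure money in units of the requester's reward for one success. Worker $i$ has a quality $q_i\in[0,1]$ and a private cost per task $c_i\in[c_{\min},c_{\max}]$, with $c_{\min}\ge0$. Both are constant over time, and bids lie in the same interval as costs.

A *success realization* is a table $\rho\in\{0,1\}^{K\times T}$, where $\rho_{i,t}=1$ means that worker $i$ would succeed on task $t$. Each task goes to one worker, and only that entry is revealed. Incentive statements hold for every table. In regret statements the entries are independent, with $\Pr(\rho_{i,t}=1)=q_i$. In the *fixed order* setting, task $t$ must be assigned at step $t$. In the *free order* setting, the requester may assign any remaining task.

A deterministic mechanism collects bids, assigns a block of tasks to one worker, observes the outcomes, pays, and repeats. The utility of worker $i$ at step $t$ is $u_{i,t}=p_{i,t}-c_i\mathbb 1\{I_t=i\}$. A payment to a worker $i\ne I_t$ is a *standby fee*. The model of [12] is the case without such fees.

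| Symbol | Meaning |
|---|---|
| $I_t$, $p_{i,t}$ | Worker selected, and payment to worker $i$, at step $t$ |
| $N_i$ | Total number of tasks given to worker $i$ |
| $w_i=q_i-c_i$ | Expected welfare per task of worker $i$ |
| $i^*$ | A fixed maximizer of $w_i$ |
| $\Delta_i=w_{i^*}-w_i$, $\Delta_{\max}$ | Gap of worker $i$, and largest gap |
| $L$ | $\ln T$ |
| $\mathrm{kl}(a,v)$ | Relative entropy between Bernoulli laws with means $a$ and $v$ |

*Table 1: Notation*

**Definition 1. *Ex-Post Individual Rationality (EPIR):*** *For every table and all bids of the others, a worker who always bids $c_i$ has $u_{i,t}\ge0$ at every step.*

**Definition 2. *Ex-Post Incentive Compatibility (EPIC):*** *For every table and every vector $b_{-i}$ that the others bid throughout, always bidding $c_i$ maximizes $\sum_tu_{i,t}$ over all bid sequences of worker $i$.*

Each bid sequence is evaluated along the history that it generates, so its effect on learning is counted.

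**Definition 3. *Dominant Strategy Incentive Compatibility (DSIC):*** *The requirement of Definition 2 holds against all strategies of the others.*

An EPIC mechanism becomes DSIC if sealed bids are collected once and reused in every auction, since $b_{-i}$ is then necessarily constant. This does not change truthful play.

**Definition 4. *Bounded Payments:*** *A mechanism is $(\eta,C)$-bounded if its total payment to each worker $i$ never exceeds $\eta T+CN_i$.*

**Definition 5. *Regret:*** *Under truthful bids, the regret in social welfare is $R=\sum_i\Delta_i\,\mathbb E[N_i]$.*

**Example.** CrowdUCB is far from satisfying Definition 2. Take two workers of quality 1 with costs 0 and 1, and let worker 1 always bid $z<1$. Write $n_1,n_2$ for the task counts before step $t$. By Equation (5) and Theorem 3 of [12], whenever worker 1 is selected he is paid $z+e_t$, where
$$e_t=\sqrt{2\ln t/n_1}-\sqrt{2\ln t/n_2}+1-z\ \ge0.$$
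The UCB1 rule keeps $n_2\le1+2\ln t/(1-z)^2$, so $e_t\to0$ along these steps. His utility is thus $zT+o(T)$, and overbidding yields a linear gain.

## 4. PROPOSED MECHANISM: WINDOWCB

Fix $\eta\in(0,1]$. For $r\ge0$ let
$$d_r=\frac{\eta}{10}\,2^{-r},\qquad s_r=4^r\lceil L/d_0^2\rceil,\qquad\text{so that}\quad L\le s_rd_r^2\le2L. \tag{1}$$
The tasks are divided in advance into phases $r=0,1,\dots$. Phase $r$ consists of $K$ consecutive *windows* $W_{1,r},\dots,W_{K,r}$ of $s_r$ tasks each, and the schedule is cut off after task $T$. Worker $i$ *owns* $W_{i,r}$, although another worker may perform it. For a complete window, let $a_{i,r}$ be the average of $\rho_{i,t}$ over $t\in W_{i,r}$.

Each window is one block. If phase $r\ge1$ starts, then $T>Ks_{r-1}\ge4^r$. Hence there are at most $K(1+\log_4T)$ blocks.

### 4.1 Allocation Rule

In phase 0 every worker performs his own window. His initial estimate is $y_{i,0}=a_{i,0}$, and his *floor* is $\ell_i=a_{i,0}-3d_0$.

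**Block allocations:** In a window $W_{j,r}$ with $r\ge1$, worker $i$ has the score
$$g_i=y_{i,r-1}+14d_r\,\mathbb 1\{i=j\}. \tag{2}$$
Given the current bids $b$, the window goes to a worker $I$ maximizing $g_i-b_i$, with ties broken by index. The owner's bonus is the only source of exploration.

**Learning:** Let $\mathrm{clip}(v;y,d)=\min\{\max\{v,y-d\},y+d\}$. At the end of phase $r\ge1$, set
$$y_{i,r}=\begin{cases}\mathrm{clip}(a_{i,r};\,y_{i,r-1},3d_r)&\text{if $i$ performed }W_{i,r},\\ y_{i,r-1}-3d_r&\text{otherwise.}\end{cases}\tag{3}$$
Outcomes obtained in another worker's window are not used.

### 4.2 Properties of the Allocation Rule

Define the *ideal estimates* by $x_{i,0}=a_{i,0}$ and $x_{i,r}=\mathrm{clip}(a_{i,r};x_{i,r-1},3d_r)$. The *ideal score* $G_i$ is given by (2) with $x$ in place of $y$. These quantities depend on the table and not on any bid.

**Lemma 1.** *For all bid sequences, in every window after phase 0, $\ell_i\le g_i\le\ell_i+\eta$ and $g_i\le G_i$. If worker $i$ performed his own window in every earlier phase, then $g_i=G_i$.*

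PROOF. In phase $r\ge1$,
$$|y_{i,r-1}-a_{i,0}|\le3(d_1+\dots+d_{r-1})=3d_0-6d_r.$$
Thus $\ell_i\le g_i\le a_{i,0}+3d_0+8d_r\le\ell_i+10d_0=\ell_i+\eta$.

The value $\mathrm{clip}(v;y,d)$ is nondecreasing in $y$ and is at least $y-d$. Induction on $r$ therefore gives $y_{i,r}\le x_{i,r}$. Until worker $i$ misses a window of his own, the two recursions coincide. □

The next lemma shows that, under constant bids, the missing observations never matter.

**Lemma 2.** *Suppose the bids equal a fixed vector $b$ throughout. Then, for every table and every window after phase 0, the winner $I$ satisfies*
$$g_I-b_I=G_I-b_I=\max_k(G_k-b_k).$$

PROOF. Let
$$D_{i,r}=\max_k(x_{k,r-1}-b_k)-(x_{i,r-1}-b_i)$$
be the ideal deficit of worker $i$ at the start of phase $r$. Every ideal estimate moves by at most $3d_r$ in phase $r$, so $D_{i,r+1}\ge D_{i,r}-6d_r$. In particular,
$$D_{i,r}\ge14d_r\implies D_{i,r+1}\ge8d_r=16d_{r+1}. \tag{4}$$

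Suppose worker $i$ loses his own window for the first time in phase $r$, to worker $k$. By Lemma 1,
$$x_{i,r-1}+14d_r-b_i=g_i-b_i\le g_k-b_k\le x_{k,r-1}-b_k.$$
So $D_{i,r}\ge14d_r$, and (4) gives $D_{i,r'}\ge16d_{r'}$ for all $r'>r$. This deficit exceeds the bonus $14d_{r'}$. Hence $i$ does not maximize $G_k-b_k$ in any window of a later phase.

Now take any window, and a maximizer $k$ of $G_k-b_k$ in it. We have just shown that $k$ performed his own window in all earlier phases, so $g_k=G_k$. Therefore
$$G_k-b_k=g_k-b_k\le g_I-b_I\le G_I-b_I\le G_k-b_k.\qquad\square$$

### 4.3 Payment Scheme

In phase 0 the selected worker receives $c_{\max}$ per task, and the others receive nothing. In a later window with bids $b$ and winner $I$, worker $i$ receives, for each task,
$$p_i=b_i\,\mathbb 1\{i=I\}+(g_I-b_I)-h_i,\qquad\text{where } h_i=\max_{k\ne i}(\ell_k-b_k). \tag{5}$$
These amounts are known when the block is assigned and are paid when it ends. Nothing is reclaimed later.

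## 5. PROPERTIES OF WINDOWCB: FIXED ORDER SETTING

We establish individual rationality, then truthfulness, and then the regret bounds.

**Theorem 1.** *WindowCB is EPIR. For all bids and tables, each standby fee lies in $[0,\eta]$, and the winner's price exceeds his critical bid $g_I-\max_{k\ne I}(g_k-b_k)$ by at most $\eta$. The mechanism is $(\eta,c_{\max}+2)$-bounded.*

PROOF. Phase 0 is immediate. In a later window, $g_I-b_I\ge g_k-b_k\ge\ell_k-b_k$ for every $k$. Hence $g_I-b_I-h_i\ge0$. This quantity is the utility of a truthful worker $i$, and it is also his fee if he is idle.

For $i\ne I$ we have $h_i\ge\ell_I-b_I$, so the fee is at most $g_I-\ell_I\le\eta$.

The winner's price is $g_I-h_I$. By Lemma 1, $h_I\ge\max_{k\ne I}(g_k-b_k)-\eta$, which gives the comparison with the critical bid. For any $k\ne I$, the price is also at most $\ell_I+\eta-\ell_k+b_k\le c_{\max}+2$, since floors differ by at most 1. □

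**Theorem 2.** *Fix any table and any constant bids $b_{-i}$. Over all bid sequences of worker $i$, always bidding $c_i$ maximizes $u_{i,t}$ simultaneously for every $t$. Hence WindowCB is EPIC, and it is DSIC when bids are collected once.*

PROOF. Phase 0 does not depend on the bids. Consequently, worker $i$'s bids affect neither his utility in that phase nor $h_i$.

Put $\bar b=(c_i,b_{-i})$. Consider any bid sequence of worker $i$, and a later window with winner $I$. By (5), his utility per task is $g_i-c_i-h_i$ if $I=i$, and $g_I-b_I-h_i$ otherwise. In both cases, Lemma 1 gives
$$u_{i,t}=g_I-\bar b_I-h_i\le\max_k(G_k-\bar b_k)-h_i. \tag{6}$$
The right side does not depend on his bids. If he always bids $c_i$, the bid vector is constantly $\bar b$, and Lemma 2 gives equality. □

Since (6) holds task by task, truthfulness survives any discounting and any attitude to risk. A worker also gains nothing by deliberately failing tasks that he performs. Doing so can only lower $y_i$ and leaves $h_i$ unchanged, so (6) still holds with $G$ computed from the original table.

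**Theorem 3.** *The regret of WindowCB satisfies*
$$R\le\frac{200L}{\eta^2}\sum_i\Delta_i+2\Delta_{\max}+\min\Big\{\sum_{i:\Delta_i>0}\frac{864L+6K}{\Delta_i},\ \ 59\sqrt{KTL}\Big\}.$$

PROOF. Phase 0 costs $s_0\sum_i\Delta_i$, and $s_0\le200L/\eta^2$.

Let $\mathcal E$ be the event that $|a_{i,r}-q_i|\le d_r$ for all complete windows. There are at most $T$ of these. By Hoeffding's inequality and (1), $\Pr(\mathcal E^c)\le2Te^{-2L}=2/T$, so $\mathcal E^c$ contributes at most $2\Delta_{\max}$.

On $\mathcal E$ we have $|a_{i,r}-a_{i,r-1}|\le3d_r$. Thus clipping has no effect on the ideal estimates, and $x_{i,r}=a_{i,r}$. By Lemma 2, if $i$ wins a window of phase $r\ge1$ on $\mathcal E$, then
$$a_{i,r-1}+14d_r-c_i\ge a_{i^*,r-1}-c_{i^*},\qquad\text{and so}\quad\Delta_i\le18d_r. \tag{7}$$

*Worst-case bound.* A task $t$ in phase $r$ satisfies $t\le\frac43Ks_r\le8KL/(3d_r^2)$. By (7), the regret after phase 0 on $\mathcal E$ is at most
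$$\sum_{t\le T}18\sqrt{8KL/(3t)}\le59\sqrt{KTL}.$$

*Logarithmic bound.* Fix $i$ with $\Delta_i>0$. We count his tasks after phase 0 on $\mathcal E$.

**Case 1: his own windows.** By (1) and (7), each such window that he wins has $s_r\le648L/\Delta_i^2$. The lengths grow by factors of 4, so their sum is at most $864L/\Delta_i^2$.

**Case 2: other windows.** Here he has no bonus, so winning in phase $r$ requires $a_{i,r-1}-c_i\ge a_{i^*,r-1}-c_{i^*}$. Hoeffding's inequality, applied to the $2s_{r-1}$ entries involved, bounds the probability of this by $e^{-s_{r-1}\Delta_i^2}$. Phase $r$ has at most $4Ks_{r-1}$ tasks. The expected count is therefore at most
$$4K\sum_{r\ge0}s_re^{-s_r\Delta_i^2}\le\frac{16K}3\sum_{r\ge0}\int_{s_r/4}^{s_r}e^{-s\Delta_i^2}\,ds\le\frac{6K}{\Delta_i^2}.$$

Multiplying both counts by $\Delta_i$ and summing over $i$ completes the proof. □

**Corollary 1.** *For $T\ge K+3$, there is a deterministic mechanism that pays only the worker who has just completed a block, is EPIR and EPIC, and has $O(\ln T)$ regret. It is DSIC when bids are collected once.*

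PROOF. Run WindowCB on the first $T-K$ tasks, paying winners as usual and recording the standby fees. Then give each worker one last task, at a price of $c_{\max}$ plus his recorded fees. Under every strategy, his total utility differs from that in WindowCB by the constant $c_{\max}-c_i$. The fees are nonnegative, so EPIR is preserved. Regret rises by $\sum_i\Delta_i$. □

**The requester's surplus.** Let $w_{(2)}$ be the second largest $w_i$. This is the requester's expected surplus per task in the VCG auction with known qualities. On $\mathcal E$, each $q_k$ lies in $[\ell_k,\ell_k+\eta]$, so $g_I\le q_I+\eta$ and $h_I\ge w_{(2)}-\eta$. With probability at least $1-2/T$, every task after phase 0 therefore has
$$q_I-\sum_ip_i\ge w_{(2)}-(K+1)\eta.$$

**Unknown horizon.** Theorems 1 and 2 hold task by task, and stopping early cannot increase regret. We may therefore restart WindowCB with horizons $4,16,256,\dots$, each the square of the previous one. The logarithms of the horizons used sum to $O(\ln T)$, so regret remains $O(\ln T)$ on every instance.

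## 6. AN OPTIMAL CONSTANT: FREE ORDER SETTING

When all tasks are available at the start, each worker's test tasks can wait until they are needed. The mechanism PileUCB reserves disjoint ordered *piles* of $\bar n=\lfloor T/K\rfloor$ tasks, one for each worker. Let $a_i(n)$ be worker $i$'s success rate on the first $n$ tasks of his pile.

If $\eta<1$, set $m=\lceil2L/\eta^2\rceil$ and $\ell_i=a_i(m)-\eta/2$. If $\eta=1$, set $m=0$ and $\ell_i=0$. We take $T$ large enough that $\bar n>m$. Define *checkpoints* by
$$n_1=\max\{m,1\},\qquad n_{k+1}=\min\{\bar n,\lceil(1+1/L)n_k\rceil\},$$
ending at $n_J=\bar n$. Then $J=O(L^2)$, and $f=\ln(TJ)$ satisfies $f=(1+o(1))L$. At each checkpoint define the index
$$q_i^+(n_k)=\max\{v\in[a_i(n_k),1]:\ n_k\,\mathrm{kl}(a_i(n_k),v)\le f\}.$$
For $n\ge m$, let $g_i(n)$ be the point of $[\ell_i,\ell_i+\eta]$ nearest to the running minimum
$$\min\big(\{1\}\cup\{q_i^+(n_k):n_k\le n\}\big).$$
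The sequence $g_i(n)$ is determined by the table, is nonincreasing, and changes only at checkpoints.

Each worker first performs $m$ tasks from his pile at price $c_{\max}$. In each later auction, a worker who has performed $n$ tasks has score $g_i=g_i(n)$, and the winner maximizes $g_i-b_i$. He continues through his pile up to the next checkpoint. If his pile is already finished, he receives all remaining tasks. Payments follow (5). There are $O(K\ln^2T)$ blocks.

**Theorem 4.** *PileUCB has all the properties in Theorem 1. It is EPIC, and DSIC when bids are collected once. On every instance,*
$$\limsup_{T\to\infty}\frac R{\ln T}\le\sum_{i:\Delta_i>0}\Delta_i\max\Big\{\frac{2\cdot\mathbb 1\{\eta<1\}}{\eta^2},\ \frac1{\mathrm{kl}(q_i,q_i+\Delta_i)}\Big\},$$
*where the second entry is read as $0$ if $q_i+\Delta_i\ge1$.*

PROOF. The proof of Theorem 1 applies unchanged, because $\ell_i\le g_i\le\ell_i+\eta$ and the floors differ by at most 1.

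*Incentives.* Fix the table and constant bids $b_{-i}$, and put $\bar b=(c_i,b_{-i})$. The first $Km$ steps and $h_i$ do not depend on worker $i$'s bids. The equality in (6) follows from (5) alone. Summing it, his utility over the remaining steps is
$$\sum_{k=1}^K\sum_{n=m}^{N_k-1}\big(g_k(n)-\bar b_k\big)-(T-Km)h_i.$$
Whatever he bids, the double sum consists of $T-Km$ entries from $K$ fixed nonincreasing sequences. When he bids truthfully, every step takes a largest entry not yet taken. This is also true inside a block, where the score is constant. Truthful bidding thus selects the $T-Km$ largest entries, which is optimal.

*Regret.* Let $\mathcal F$ be the event that $q_k\in[\ell_k,\ell_k+\eta]$ for all workers $k$, and that $q^+_{i^*}\ge q_{i^*}$ at all checkpoints. The Hoeffding and Chernoff bounds give
$$\Pr(\mathcal F^c)\le2K/T+Je^{-f}=(2K+1)/T.$$

On $\mathcal F$, the score of $i^*$ is always at least $q_{i^*}$. A worker with $\Delta_i>0$ can then win only if $g_i\ge q_i+\Delta_i>\ell_i$. This requires his running minimum to be at least $q_i+\Delta_i$. If $q_i=1$, that is impossible, and $\mathbb E[N_i]\le m+2K+1$.

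Otherwise fix $q_i<\alpha<v<\min\{1,q_i+\Delta_i\}$. Let $n^\circ$ be the first checkpoint above $f/\mathrm{kl}(\alpha,v)$, which exists for large $T$. Then
$$n^\circ\le(1+1/L)\max\{m,f/\mathrm{kl}(\alpha,v)\}+1.$$
At a checkpoint $n\ge n^\circ$, the inequality $a_i(n)\le\alpha$ implies $q_i^+(n)<v$. Winning there on $\mathcal F$ therefore requires $a_i(n)>\alpha$. The block won has at most $n$ tasks if $n<\bar n$, and at most $T$ tasks if $n=\bar n$. By Hoeffding's inequality,
$$\mathbb E[N_i]\le n^\circ+\sum_{n\ge1}ne^{-2n(\alpha-q_i)^2}+Te^{-2\bar n(\alpha-q_i)^2}+2K+1=n^\circ+O(1).$$
Divide by $L$ and let $T\to\infty$. Then let $\alpha\downarrow q_i$ and $v\uparrow\min\{1,q_i+\Delta_i\}$. □

Even with known costs, any policy whose regret is $T^{o(1)}$ for all qualities has
$$\liminf_{T\to\infty} \frac{R}{\ln T}\ge\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(q_i,q_i+\Delta_i)}$$
[6, 14]. For $\eta=1$, PileUCB meets this bound exactly.

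## 7. LOWER BOUNDS

In this section costs lie in $[0,1]$. Call a mechanism *admissible* if it is deterministic, EPIR, EPIC, and $(\eta,C)$-bounded, where $C\ge3$ is a constant. Both of our mechanisms are admissible. The lower bounds hold for either task order. They constrain only total payments, so postponing fees does not evade them.

Let workers $2,\dots,K$, the *rivals*, have cost 0 and bid truthfully. For a fixed table, let $N(z)$ and $U(z)$ be the task count and total utility of a truthful worker 1 with cost $z$.

**Lemma 3.** *For an admissible mechanism and every table, $N$ is nonincreasing, and for all $z\in[0,1]$,*
$$zT-\int_0^z(T-N(v))\,dv\ \le\ U(0)\ \le\ zT+\eta T+CN(1)+\int_z^1N(v)\,dv.$$

PROOF. EPIC gives $U(z)\ge U(z')+(z'-z)N(z')$ for all $z,z'$. Hence, for $z<z'$,
$$(z'-z)N(z')\le U(z)-U(z')\le(z'-z)N(z).$$
As in [15], it follows that $N$ is nonincreasing and $U(0)=U(1)+\int_0^1N(v)\,dv$. Now use $0\le N\le T$ and $0\le U(1)\le\eta T+CN(1)$. □

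Give worker 1 quality 1 and put $\theta=1-\max_{j\ge2}q_j$. He is optimal exactly when $z\le\theta$. If $R(z)$ is the regret when his cost is $z$, then
$$\mathbb E[T-N(z)]\le\frac{R(z)}{\theta-z}\quad(z<\theta),\qquad\mathbb E[N(z)]\le\frac{R(z)}{z-\theta}\quad(z>\theta). \tag{8}$$
So low regret forces $U(0)/T$ to estimate $\theta$ to within about $\eta$. But $U(0)$ is determined by the run in which worker 1 bids 0. That run must therefore test the rivals.

**Theorem 5.** *For $T\ge64K$ and $0\le\eta\le1$, the least worst-case regret of an admissible mechanism is*
$$\widetilde\Theta\big(\sqrt{KT}+\min\{K/\eta^2,\ K^{1/3}T^{2/3}\}\big),$$
*where $\widetilde\Theta$ hides factors logarithmic in $T$.*

PROOF. *Upper bound.* For $\eta>0$, Theorem 3 gives $\widetilde O(\sqrt{KT}+K/\eta^2)$. The standard explore-then-commit mechanism [5, 7, 8] tests each worker $\lceil(T/K)^{2/3}\rceil$ times at price 1, and then hires the empirically best worker at his critical bid. It is admissible with no fees and has regret $\widetilde O(K^{1/3}T^{2/3})$.

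*Lower bound.* Every bandit policy has regret $\Omega(\sqrt{KT})$ on some Bernoulli instance [3]. This settles the case $\eta>1/128$. For smaller $\eta$, put
$$\gamma=\max\{32\eta,(K/T)^{1/3}\}\le\tfrac14,\qquad\Lambda=2C+\ln(3T).$$
It suffices to show that the worst-case regret $\bar R$ is at least $K/(32\Lambda\gamma^2)$. Since $\gamma T\ge K/\gamma^2$, we may assume $\bar R\le\gamma T/(32\Lambda)$.

Under $Q_0$, let all rivals have quality $1/2$. Under $Q_j$, for $j\ge2$, raise rival $j$ to $1/2+\gamma$. Let $A=\{U(0)\ge(1-\gamma)T/2\}$.

Under $Q_0$, take $z=1/2-\gamma/4$. By (8), $\mathbb E\int_0^z(T-N)\le\bar R\ln(2/\gamma)\le\gamma T/32$. On $A^c$, Lemma 3 shows that this integral exceeds $\gamma T/4$. Markov's inequality gives $Q_0(A)\ge7/8$.

Under $Q_j$, take $z=1/2-3\gamma/4$. By (8),
$$\mathbb E\Big[\eta T+CN(1)+\int_z^1N\Big]\le\eta T+\bar R\big(2C+\ln(3/\gamma)\big)\le\gamma T/16.$$
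On $A$, Lemma 3 shows that the bracket is at least $\gamma T/4$. Hence $Q_j(A)\le1/4$.

The event $A$ depends only on the run at cost 0. Applying Pinsker's inequality and the chain rule for relative entropy to that run,
$$\tfrac12\le\mathbb E_{Q_0}[N_j]\,\mathrm{kl}(\tfrac12,\tfrac12+\gamma)\le3\gamma^2\,\mathbb E_{Q_0}[N_j].$$
Each rival task in that run loses $1/2$ under $Q_0$. Thus $\bar R\ge(K-1)/(12\gamma^2)\ge K/(24\gamma^2)$, as required. □

**Theorem 6.** *Fix $K$ and $\eta\in(0,1)$. Consider admissible mechanisms, one for each large $T$, whose regret is at most $T^{o(1)}$ on every fixed instance. If all costs are 0, $q_1=1$, and all rivals have quality $1/2$, then*
$$\liminf_{T\to\infty}\frac R{\ln T}\ge\frac1{-\ln(1-\eta^2)}\ge\frac1{\eta^2}-1.$$

PROOF. Under $\Pr_\delta$, let all rivals have quality $1/2-\delta$, so that $\theta=1/2+\delta$. Fix $|\delta|<1/2$ and a small $\xi>0$. Apply the lower bound of Lemma 3 at $z=\theta-\xi/2$ and the upper bound at $z=\theta+\xi/2$. By monotonicity,
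$$\int_0^z(T-N)\le T-N(z),\qquad CN(1)+\int_z^1N\le(C+1)N(z).$$
At the respective values of $z$, both have expectation at most $T^{o(1)}$ by (8). Markov's inequality gives
$$\Pr\nolimits_\delta\big(U(0)/T\notin[\theta-\xi,\ \theta+\eta+\xi]\big)\le T^{-1+o(1)}.$$
Now fix $\delta\in(\eta/2,1/2)$ and let $A=\{U(0)\ge(1+\eta)T/2\}$. Taking $\xi<\delta-\eta/2$, we obtain
$$\Pr\nolimits_\delta(A^c)+\Pr\nolimits_{-\delta}(A)\le T^{-1+o(1)}. \tag{9}$$

In the run at cost 0, let $n$ be the number of rival tasks and $S$ the number of successes among them. Put $\kappa=-\frac12\ln(1-4\delta^2)$. The observations of this run have likelihood ratios
$$\ln\frac{d\Pr_0}{d\Pr_{\pm\delta}}=n\kappa\pm\Big(S-\frac n2\Big)\ln\frac{1+2\delta}{1-2\delta}.$$
Fix $\varepsilon\in(0,1)$, let $n^*=(1-\varepsilon)L/\kappa$, and let $B=\{n\le n^*,\ |S-n/2|\le L^{2/3}\}$. On $B$, both ratios are at most $T^{1-\varepsilon+o(1)}$. Splitting $B$ according to $A$ and using (9),
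$$\Pr\nolimits_0(B)\le T^{1-\varepsilon+o(1)}\big(\Pr\nolimits_\delta(A^c)+\Pr\nolimits_{-\delta}(A)\big)\to0.$$
Under $\Pr_0$, successive rival outcomes are independent fair coins. Kolmogorov's maximal inequality gives
$$\Pr\nolimits_0(n\le n^*)\le\Pr\nolimits_0(B)+n^*/(4L^{4/3})\to0.$$
Hence $R=\mathbb E_0[n]/2\ge(1-o(1))n^*/2$. Letting $\varepsilon\downarrow0$ and $\delta\downarrow\eta/2$ proves the first inequality. The second follows from $-\ln(1-y)\le y/(1-y)$. □

For $K=2$, Theorem 4 gives $\limsup R/\ln T\le\eta^{-2}$ on this instance, so the coefficient is determined to within an additive 1. Letting $\eta\downarrow0$ in Theorem 6 shows that bounded prices and $o(T)$ total fees are incompatible with logarithmic regret on all instances.

## 8. SUMMARY AND FUTURE DIRECTIONS

We have shown that a deterministic crowdsourcing mechanism can have logarithmic regret, block allocations and immediate payments while being truthful in dominant strategies for every success realization. The cost is a standby fee, which can be an arbitrarily small constant per task but cannot be removed.

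Several questions remain. The constants in Theorem 3 are larger than those of UCB1, and we do not know whether the Lai–Robbins constant is attainable with a fixed task order. The exact coefficient of $\ln T$ as a function of $\eta$ is open for general instances. It would also be useful to allow costs that change over time, where Lemma 2 no longer applies.
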